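# A Few Anchors Simulate Any Learnware Market with a Hidden Large-Margin Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *learnware paradigm* lets a user solve her task with existing models from a market. To avoid running all of these models, the market can ask her to test a few *anchor* learnwares. Existing anchors represent clusters of similar models, and save little when the models are far apart. We show that the predictions of anchors on individual inputs can replace the cluster assumption. Suppose that, under a reference distribution, all classifiers in the market are linear with margin $\gamma$ and hinge loss at most $\epsilon/32$ on some unknown representation. Using only predicted labels on an unlabeled pool, a polynomial-time algorithm selects $O(1/(\gamma^2\epsilon))$ learnwares whose outputs reproduce *every* other learnware with error $\epsilon$. This number is independent of the market size, the dimension and the number of classes. Taking $\epsilon=\alpha/(4\kappa)$, a user with arbitrary labels, whose input density is at most $\kappa$ times the reference, identifies an $\alpha$-optimal learnware by examining $O(\kappa/(\gamma^2\alpha))$ anchors. This is optimal in the worst case among methods that see her inputs only through learnware outputs. Methods that receive only approximate expected losses can need exponentially more tests. When models and tasks are drawn from one distribution satisfying the assumption, the same anchors also solve most new tasks, even if no learnware does.

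## 1 Introduction

Many users have neither the data nor the resources to train a good model. The learnware paradigm [19, 20] offers them a market of trained models, each accompanied by a specification. Developers submit models without their training data, and a user retrieves those that help with her task.

A central difficulty is the cost of retrieval. Specifications such as the Reduced Kernel Mean Embedding (RKME) [17] describe the inputs on which a model was trained. They cannot distinguish models that label the same inputs differently, so such models have to be tested on the user's data. Xie *et al.* [18], realizing a proposal in [20], reduce the number of tests with anchors. Their market clusters the learnwares, the user scores one medoid per cluster, and only promising clusters are opened.

That analysis requires each learnware to be close to its anchor. A market can be highly structured and still have no clusters. Consider linear classifiers with random directions on a common $d$-dimensional representation. Exponentially many of them can disagree pairwise on a quarter of the inputs, although $d$ numbers determine all their predictions. If the models are black boxes returning only labels, neither the market nor the user can read those numbers. This raises two questions:

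1. *Can a learnware be evaluated on the user's data by running only other learnwares, none of which resembles it?*
2. *How many anchors, chosen before any user arrives, are needed to do this for the whole market?*

For the first question, we fit a simulator for each learnware from the predictions of the anchors. If the fit fails, that learnware becomes an anchor, and the *residual* of its fit becomes a feature for later simulators. These residuals are nearly orthogonal, yet each correlates with the hidden representation. A perceptron-type argument then bounds their number, although the algorithm never sees the representation.

For the second question, we prove the following for markets with margin $\gamma$ and hinge loss at most $\epsilon/32$ under a reference distribution.

- **Simulation.** At most $160/(\gamma^2\epsilon)$ anchors, found in polynomial time, simulate every learnware with error $\epsilon$ (Theorem 1). They suffice to identify single learnwares and teams under bounded covariate shift (Corollary 1).
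- **New tasks.** If the models are independent draws from the distribution of user tasks, a market of polynomial size solves most future tasks through its anchors (Theorem 2).
- **Optimality.** The worst-case number of examined learnwares is optimal up to a constant, among methods that access inputs only through learnwares (Theorem 3).
- **Scores are insufficient.** On a market where $O(d^{5/2})$ anchors suffice, methods using approximate expected losses need $\Omega(2^{d/2})$ of them (Theorem 4).

The resource we save is the number of models run on the user's data. Ranking all simulators still takes arithmetic linear in the market size. We claim no formal privacy guarantee and report no experiments.

Section 2 gives the setting, and Sections 3 and 4 answer the two questions. Section 5 contains the lower bounds, Section 6 reviews related work, and Section 7 concludes. All proofs are in the Appendix.

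## 2 Preliminary

**The learnware market** The market contains $C$ models $f_1,\dots,f_C:\mathcal X\to\mathcal Y$, where $\mathcal Y=[m]$ and $m\ge2$. Each is a black box that returns a label. All functions are assumed measurable.

In the submitting stage, the market holds an unlabeled *pool* of $n$ independent points from a reference distribution $P$, drawn independently of the models. For example, $P$ may be a public data source or a distribution generated from the specifications. The market runs each submitted model on the pool. We write $\hat{\mathbb E}$ for averages over the pool.

In the deploying stage, a user has $N$ independent labeled examples with input distribution $P_t$. She *examines* a learnware by running it on her inputs.

**Shared representation assumption** Write $(t)_+=\max\{t,0\}$.

**Definition 1** *A set $\mathcal G$ of models has margin $\gamma\in(0,1]$ and slack $\eta$ if there are a map $\phi$ from $\mathcal X$ to the unit ball of a Hilbert space and vectors $u_{f,y}$ in that ball such that $\mathbb E_P\,\xi_f\le\eta$ for every $f\in\mathcal G$, where*
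$$\xi_f(x)=\max_{y\ne f(x)}\Big(1-\tfrac1\gamma\big\langle u_{f,f(x)}-u_{f,y},\,\phi(x)\big\rangle\Big)_+ .$$

The slack is the multiclass hinge loss, and $1/\gamma$ is essentially the distribution-dependent margin complexity of [8]. The map $\phi$ and the vectors $u_{f,y}$ only have to exist. The algorithm does not know them, and the models need not be implemented through them.

*Example 1.* Let $P$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge3$, and let $f_u(x)=\operatorname{sign}\langle u,x\rangle$ for unit $u$. The density of $\langle u,x\rangle$ is at most $\sqrt d$. With $\phi(x)=x$ and class vectors $\pm u$, these models have margin $\gamma$ and slack $\gamma\sqrt d$ for every $\gamma$.

*Example 2.* The analysis in [18] assumes that the loss functions $L_i$ have norm at most $U$ in an RKHS with kernel $k(x,x)\le1$. For labels $\pm1$ and zero-one loss against a labeling function $f_t$, we have $f_i=f_t\cdot(1-2L_i)$. Take $\phi(x)=f_t(x)(1,k(x,\cdot))/\sqrt2$ and class vectors $\pm(1,-2L_i)/\sqrt{1+4U^2}$. The market then has margin $1/(1+2U)$ and slack zero.

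## 3 Can a Learnware be Evaluated without Running It?

### 3.1 Analyses of anchor feedback

A score compresses an anchor's behavior into one average. The same model runs also reveal which anchors agree on each input, and this joint pattern carries information about $\phi(x)$.

A natural way to use the pattern is a weighted vote of the anchors. However, anchor outputs are nonlinear in $\phi$, and Definition 1 does not say that any vote is accurate. We therefore build new features from the anchors, one anchor at a time.

### 3.2 The proposed simulator

Let $\Delta$ be the probability simplex in $\mathbb R^m$, with vertices $e_y$, and let $\pi$ be the Euclidean projection onto it. We use the sparsemax loss [11],
$$\ell(g,y)=\max_{p\in\Delta}\Big\{\langle g,p\rangle-\tfrac12\|p\|^2\Big\}-g_y+\tfrac12,\qquad g\in\mathbb R^m. \tag{1}$$

Suppose features $h:\mathcal X\to[-1,1]^D$ are available. A matrix $A\in\mathbb R^{m\times D}$ defines a *simulator* of a model $f$ and a *residual*:
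$$\tilde f(x)=\arg\max_y\,(Ah(x))_y,\qquad \psi(x)=e_{f(x)}-\pi(Ah(x)). \tag{2}$$
Ties go to the smallest label, and $Ah=0$ when $D=0$.

The procedure $\mathrm{Fit}(f,h,\theta)$ starts from $A=0$ and repeatedly computes $G=\hat{\mathbb E}[\psi h^\top]$. If some entry satisfies
$$|G_{yc}|\ge2\theta\qquad\text{or}\qquad A_{yc}G_{yc}<0, \tag{3}$$
it adds $\theta\operatorname{sign}(G_{yc})$ to $A_{yc}$. Otherwise it returns $A$.

### 3.3 The theoretical guarantee

Let $\|A\|_1$ be the sum of the absolute entries of $A$.

**Proposition 1** *Fit stops after at most $\theta^{-2}$ updates. Its output has entries in $\theta\mathbb Z$ and satisfies*
$$\|A\|_1\le\frac1{2\theta},\qquad \max_{y,c}|G_{yc}|<2\theta,\qquad \langle A,G\rangle\ge0 .$$
*Moreover, $\rho(x)=1-\pi(Ah(x))_{f(x)}$ satisfies $\hat{\mathbb E}\rho\ge\hat{\mathbb E}\,\ell(Ah,f)$.*

Since $\|\psi(x)\|_1=2\rho(x)$, both outcomes of Fit are useful. Either the simulator has small loss, or the residual is a large function that is nearly orthogonal to all current features.

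## 4 Anchor-based Method for Simulating the Market

**The selection of anchors** Fix an accuracy $\epsilon\in(0,1)$ and an integer budget $K\ge1$, and put
$$\lambda=\epsilon/8,\qquad \theta=\lambda/(2Km^2).$$
The market starts with no anchors and no features. When $f_i$ arrives, it computes $A_i=\mathrm{Fit}(f_i,h,\theta)$.

- If $\hat{\mathbb E}\,\ell(A_ih,f_i)\le\lambda$, the simulator is *accepted*.
- Otherwise $f_i$ becomes an anchor, and the $m$ coordinates of its residual are appended to $h$.

The algorithm reports *overflow* if a $(K+1)$-st anchor is selected. Stored matrices are padded with zeros as $h$ grows, so earlier simulators never change.

By (2) and induction, $h(x)$ can be computed from the anchors' labels at $x$ and their stored matrices. An anchor serves as its own simulator.

**Analysis** For $\delta\in(0,1)$, take a pool of size
$$n\ge\frac8{\theta\lambda}\,\ln\frac{(K+2)\,C^{K+1}\,(2/\theta^2)^{K(K+1)m^2}}{\delta}. \tag{4}$$
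The right side is polynomial in $K$, $m$, $1/\epsilon$ and $\log(C/\delta)$.

**Theorem 1** *Each submission costs $n$ runs of the submitted model and $\mathrm{poly}(n,K,m,1/\epsilon)$ arithmetic operations. For every market, with probability at least $1-\delta$ over the pool:*

*(i) Every accepted simulator satisfies $\mathbb E_P\,\ell(A_ih,f_i)\le2\lambda$ and $P(\tilde f_i\ne f_i)\le\epsilon$.*

*(ii) Suppose the market consists of $C_0$ arbitrary models and $J$ groups, where group $j$ has margin $\gamma_j$ and slack $\epsilon/32$. If*
$$K^*:=C_0+\sum_{j=1}^J\frac{160}{\gamma_j^2\,\epsilon}\le K,$$
*then there is no overflow, and at most $K^*$ anchors are selected.*

The guarantee covers every learnware, which matters when only one is helpful. Part (i) needs no assumption on the models. In part (ii), the groups may use different representations, and the algorithm knows neither the groups nor the exceptional models. If $K^*$ is unknown, the market can double the budget and restart after each overflow. In Example 1, $O(d/\epsilon^3)$ anchors suffice however large the market is.

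The assumption is also necessary for the algorithm to succeed, up to a polynomial change in the margin and a constant factor in the slack. In the event of part (i), the accepted models have margin $\theta/\sqrt{Km}$ and slack $\epsilon$ (Appendix B.3).

**The utilization of anchors** The user runs the anchors on her inputs and obtains $h(x)$. Every other learnware is then evaluated by one matrix-vector product per example.

To include instance-recurrent reuse [17, 18], define a *plan* as $s$ learnwares together with a rule $r:\mathcal X\times\mathcal Y^s\to\mathcal Y$. The plan predicts $r(x,f_{i_1}(x),\dots,f_{i_s}(x))$. Single learnwares, votes and selectors built from specifications are all plans. The *simulated* plan uses $\tilde f_i$ in place of $f_i$.

**Corollary 1** *Suppose every learnware is simulated with error at most $\epsilon$ under $P$, and $P_t\le\kappa P$. Let the user's labels be arbitrary, let her loss take values in $[0,1]$, and let $\mathcal R$ be a finite family of plans chosen independently of her sample. With probability at least $1-\delta$, the plan with the smallest simulated empirical loss has true risk within*
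$$2s\kappa\epsilon+\sqrt{\frac{2\ln(2|\mathcal R|/\delta)}N}$$
*of the best plan in $\mathcal R$.*

Take $\epsilon=\alpha/(4s\kappa)$ and a market with margin $\gamma$ and slack $\epsilon/32$. Excess risk $\alpha$ then costs $O(s\kappa/(\gamma^2\alpha))$ examined learnwares and $O(\log(|\mathcal R|/\delta)/\alpha^2)$ labels. The minimization enumerates $\mathcal R$. The user can perform it herself after downloading the matrices. If the rules do not depend on $x$, she can instead send the anchors' outputs and her labels to the market.

**Tasks that no learnware solves** A further aim of the paradigm is to reuse models beyond their original purposes. For this, the user applies Fit directly to her own labels.

**Theorem 2** *Let $Q$ be a distribution on a set of models with margin $\gamma$ and slack $\epsilon/32$. Let $K=\lceil160/(\gamma^2\epsilon)\rceil$ and $\beta\in(0,1)$, and let the market consist of*
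$$C\ge\frac{2\,(K+\ln(1/\delta))}\beta$$
*independent draws from $Q$. With probability at least $1-2\delta$ over the market and the pool, the following holds for a set of labeling functions $f_t$ of $Q$-probability at least $1-\beta$. From $\mathrm{poly}(K,m,1/\epsilon,\log(1/\delta))$ examples $(x,f_t(x))$ with $x\sim P$, the procedure $\mathrm{Fit}(f_t,h,\theta\lambda)$ returns a predictor with error at most $5\epsilon$, with probability at least $1-\delta$.*

Here the user runs at most $K$ models, uploads nothing, and spends time independent of $C$.

In Example 1 with uniformly random directions, two classifiers disagree on less than a quarter of the inputs with probability at most $e^{-d/4}$, by the standard bound on spherical caps. A market of polynomial size therefore rarely contains a helpful learnware. Yet $O(d/(\epsilon^3\beta))$ models solve a $1-\beta$ fraction of all tasks for fixed $\delta$.

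**Regression** Thresholding extends the method to real-valued models, with a worse dependence on $\epsilon$.

**Corollary 2** *Suppose $f_i(x)=\sigma_i(\langle u_i,\phi(x)\rangle)$, where $\|u_i\|,\|\phi(x)\|\le1$ and each unknown link $\sigma_i:[-1,1]\to[0,1]$ is nondecreasing and $(1/\gamma)$-Lipschitz, with $\gamma\le1$. In polynomial time and with probability at least $1-2\delta$, the market finds $O(1/(\gamma^2\epsilon^5))$ anchors that simulate every model with mean absolute error at most $2\epsilon$ under $P$.*

## 5 Lower Bounds

### 5.1 The number of examined learnwares

Call a method *output-based* if it sees the user's labels but accesses her inputs only through the outputs of examined learnwares. It may be adaptive and randomized, know the market completely, and use any number of examples. Our method for identifying one learnware is output-based.

**Theorem 3** *Let $\gamma\le1/100$, $\alpha\le1/8$, $\kappa\ge1$ and $\epsilon=\alpha/(4\kappa)$, and suppose $C=\lfloor\kappa/(2^{14}\gamma^2\alpha)\rfloor\ge1$. There is a market of $C$ binary models with margin $\gamma$ and slack $\epsilon/32$, and there are $C$ tasks with $P_t\le\kappa P$, each solved without error by one learnware, with the following property. For a uniformly random task, an output-based method examining at most $k$ learnwares returns one with error at most $\alpha$ with probability at most $(k+1)/C$.*

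Together with Corollary 1, this shows that the worst-case number of examined learnwares is $\Theta(\kappa/(\gamma^2\alpha))$. Choosing anchors in the submitting stage loses only a constant factor in this worst case.

### 5.2 Scores cannot replace predictions

A *score query* specifies a function $H:\mathcal X\times\mathcal Y\to[0,1]$. It receives an arbitrary number within a given tolerance of $\mathbb E\,H(x,y)$ under the user's task. This covers the expected loss of any real or synthetic anchor, including losses with weights in $[0,1]$.

**Theorem 4** *For every odd $d\ge11$, there is a market of $2^d$ binary models with margin $2/d$ and slack zero with the following property. Let $\alpha=1/(8\sqrt d)$. A method that uses only score queries of tolerance $2^{-d/4}$, and finds an $\alpha$-optimal learnware in zero-one loss with probability at least $1/2$ for every task with $P_t=P$, needs at least $2^{d/2}/4$ queries.*

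For this market, Corollary 1 uses $O(d^{5/2})$ anchors, with polynomially many labels and pool points. The hard tasks have noisy labels. The theorem concerns methods that rely on scores as approximations of expectations. It does not cover a method that decodes the user's sample from exact empirical scores.

### 5.3 Markets without a margin

The *dual VC dimension* of a binary market is the largest number of models whose outputs take all possible joint values as $x$ varies. A standard entropy increment argument, as in [15], gives few anchors without any margin.

**Proposition 2** *For every $P$ and every binary market of dual VC dimension $d\ge1$, there are $O((d/\epsilon)\log(2/\epsilon))$ anchors such that each model agrees with some function of their outputs with probability at least $1-\epsilon$.*

These functions cannot in general be learned from a small pool. Take $C$ independent random binary functions on $2^d$ equally likely points, so that the dual VC dimension is at most $d$. If the market runs the models on at most half of the points, the values of a non-anchor on the other half remain independent fair bits. Its expected simulation error is then at least $1/4$. The margin in Theorem 1 is what permits a polynomial pool and running time.

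## 6 Related Work

The closest work is that of Xie *et al.* [18], whose two-stage use of anchors we retain. Their bound on a learnware's score depends on its divergence from one anchor, whereas our simulators use all anchors jointly. Later work indexes specifications [9] or learns to retrieve models from recorded evaluations [10]. Kahana *et al.* [7] search a repository by sequential halving, which begins by testing every candidate. To our knowledge, these works give no worst-case bound on the number of examined models that is independent of the market size.

Predicting some model outputs from others is a form of matrix completion. Fisch *et al.* [5] use anchor models and matrix completion to evaluate partially observed target models. Maximum-margin factorization [14] bounds the average error over the entries of a matrix. Herbster *et al.* [6] bound online mistakes on a fixed binary matrix in terms of its squared margin complexity, which is the closest guarantee to ours. Theorem 1 selects one fixed set of columns, controls every other column separately, and applies to unseen rows.

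Lifelong learning also stores a task when earlier ones cannot represent it [2, 13]. Those learners observe the inputs in a known feature space or use a known hypothesis class. Our algorithm sees only predicted labels.

Several ingredients are borrowed. Fit is a boosting procedure for matching correlations, in the style of Trevisan *et al.* [16]. The bound on the number of anchors adapts Novikoff's perceptron proof [12], with the roles of models and inputs exchanged. Frozen layers of features recall cascade-correlation [4], and Alon *et al.* [1] showed that complex aggregation can reduce the number of base classifiers in boosting. Theorem 4 applies the statistical query argument of Blum *et al.* [3]. The step we add is to keep each anchor's residual as a feature, which makes the perceptron argument work without access to the representation.

## 7 Conclusion

When the models in a market share a large-margin representation, a few of them simulate all the others, even if the representation is unknown and the market has no clusters. The anchors can be chosen online in polynomial time, and their number is optimal in the worst case for output-based methods. It remains open whether linear models on a hidden $d$-dimensional representation can be simulated from $\mathrm{poly}(d,1/\epsilon)$ anchors in polynomial time without any margin.

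# Appendix

## A Pseudocode of the Method

```
Submitting stage (initially no anchors, and h is empty):
1: Run the submitted model f_i on the pool.
2: Compute and store A_i = Fit(f_i, h, θ).
3: if the average loss of A_i on the pool exceeds λ then
4:     Make f_i an anchor; if it is the (K+1)-st, stop with overflow.
5:     Append the residual of f_i, given by Eq. (2), to h.
6: end if

Deploying stage:
1: The user runs the anchors on her inputs.
2: Compute h on these inputs by Eq. (2), one anchor at a time.
3: Evaluate each plan with the simulators argmax_y (A_i h)_y.
4: The user downloads the learnwares of the best plan.
```

## B Proofs

### B.1 Two lemmas

**Lemma 1** *Let $p=\pi(g)$ and $\psi=e_y-p$. Then:*

*(a) $\ell(\cdot,y)$ is convex, and its gradient $-\psi$ is 1-Lipschitz.*

*(b) $0\le\ell(g,y)\le\frac12+2\|g\|_\infty$.*

*(c) $\ell(g,y)\ge\frac14-\frac12(g_y-g_{y'})$ for every $y'\ne y$.*

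*(d) $\ell(g,y)\le1-p_y-\langle\psi,g\rangle$.*

*Proof.* The maximum in (1) is a maximum of affine functions of $g$, attained uniquely at $\pi(g)$. Its gradient is therefore $\pi(g)$, and projections are 1-Lipschitz. This gives (a).

Substituting $e_y$ in (1) gives the lower bound in (b). The upper bound follows from $\langle g,p\rangle-g_y\le2\|g\|_\infty$. Substituting $(e_y+e_{y'})/2$ gives (c).

Finally, $\ell(g,y)=\frac12(1-\|p\|^2)-\langle\psi,g\rangle$ and $1-\|p\|^2\le1-p_y^2\le2(1-p_y)$, which gives (d). ∎

By (b) and (c), the error of a simulator is at most four times its expected loss. We also use the multiplicative Chernoff bounds in the following form.

**Lemma 2** *Let $\bar X$ be the average of $n$ i.i.d. variables in $[0,R]$ with mean $\mu$, and let $t>0$. If $\mu\le t$, then $\Pr(\bar X>2t)\le e^{-nt/(3R)}$. If $\mu>2t$, then $\Pr(\bar X\le t)\le e^{-nt/(4R)}$.*

### B.2 Proof of Proposition 1

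Let $F(A)=\hat{\mathbb E}\,\ell(Ah,f)+\theta\|A\|_1$. Then $F\ge0$ and $F(0)\le1/2$. By Lemma 1(a) and $|h_c|\le1$, an update changes the first term of $F$ by at most $-\theta|G_{yc}|+\theta^2/2$.

If $|G_{yc}|\ge2\theta$, the second term grows by at most $\theta^2$. If $A_{yc}G_{yc}<0$, the update moves a nonzero multiple of $\theta$ toward zero, so the second term falls by $\theta^2$. In both cases $F$ falls by at least $\theta^2/2$. Hence there are at most $\theta^{-2}$ updates, and $\theta\|A\|_1\le1/2$ throughout.

At termination, (3) fails for every entry. Thus $|G_{yc}|<2\theta$ and $\hat{\mathbb E}\langle\psi,Ah\rangle=\langle A,G\rangle\ge0$. Averaging Lemma 1(d) gives $\hat{\mathbb E}\ell\le\hat{\mathbb E}\rho$. ∎

### B.3 Proof of Theorem 1

The cost follows from Proposition 1. We first bound the number of anchors on a fixed pool.

**Lemma 3** *Let $\mathcal G$ be a set of models with a representation and margin parameter $\gamma$ as in Definition 1, and suppose $\hat{\mathbb E}\xi_f\le\lambda/2$ for all $f\in\mathcal G$. Then fewer than $20/(\gamma^2\lambda)$ members of $\mathcal G$ become anchors, counting one that causes overflow.*

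*Proof.* Number these anchors $1,\dots,k$ in order of arrival, where $k\le K+1$. We may assume $k\ge1$. For anchor $j$, let $f$ be its model, $\psi_j=e_f-p$ its residual, and $\rho_j=1-p_f$. Define
$$Z_j(x)=\sum_y\psi_{j,y}(x)\,u_{f,y}=\sum_{y\ne f(x)}p_y(x)\big(u_{f,f(x)}-u_{f,y}\big).$$
The weights in the last sum add up to $\rho_j(x)\in[0,1]$. Therefore, pointwise,
$$\langle Z_j,\phi\rangle\ge\gamma\rho_j(1-\xi_f)\ge\gamma(\rho_j-\xi_f),\qquad \|Z_j\|^2\le4\rho_j^2\le4\rho_j. \tag{5}$$

Put $v_j=\hat{\mathbb E}\rho_j$ and $V=\sum_jv_j$. The fit of an anchor was rejected, so Proposition 1 gives $v_j>\lambda$ and $V>k\lambda$. By (5),
$$\hat{\mathbb E}\Big\langle\sum_jZ_j,\phi\Big\rangle\ge\gamma\sum_j(v_j-\lambda/2)\ge\gamma V/2. \tag{6}$$

For $l<j$, the coordinates of $\psi_l$ were features when anchor $j$ was fitted. Hence $|\hat{\mathbb E}[\psi_{j,y}\psi_{l,y'}]|<2\theta$ for all $y,y'$. The class vectors have norm at most one and do not depend on $x$, so
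$$|\hat{\mathbb E}\langle Z_j,Z_l\rangle|\le2\theta m^2=\lambda/K.$$
Combining this with (5) and $k-1\le K$,
$$\hat{\mathbb E}\Big\|\sum_jZ_j\Big\|^2\le4V+\frac{k(k-1)\lambda}K\le5V. \tag{7}$$

Since $\|\phi\|\le1$, the Cauchy–Schwarz inequality applied to (6) and (7) gives $\gamma V/2\le\sqrt{5V}$. Thus $k\lambda<V\le20/\gamma^2$. ∎

**Accepted simulators are accurate** Each entry of a fitted matrix has at most $2/\theta^2$ possible values, and each matrix has at most $Km^2$ entries. The function $x\mapsto\ell(A_ih(x),f_i(x))$ is determined by $i$, an ordered list of at most $K$ anchors, and at most $K+1$ matrices. It therefore belongs to a family, independent of the pool, of size at most $(K+1)M$, where
$$M=C^{K+1}(2/\theta^2)^{K(K+1)m^2}.$$
We include only matrices with $\|A\|_1\le1/(2\theta)$, so by Lemma 1(b) these functions take values in $[0,2/\theta]$.

By Lemma 2, a member with expectation above $2\lambda$ has pool average at most $\lambda$ with probability at most $e^{-n\lambda\theta/8}$. If this happens for no member, every accepted simulator has expected loss at most $2\lambda$ and error at most $8\lambda=\epsilon$.

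**There are few anchors** Among the decompositions allowed in (ii), it suffices to treat one with the smallest $\lfloor K^*\rfloor$. Fix it before drawing the pool. For $f$ in group $j$, we have $\xi_f\le3/\gamma_j$ and $\mathbb E_P\xi_f\le\lambda/4$. Lemma 2 gives
$$\Pr(\hat{\mathbb E}\xi_f>\lambda/2)\le e^{-n\lambda\gamma_j/36}\le e^{-n\lambda\theta/8},$$
because $\theta\le1/K\le\gamma_j/160$. If none of these at most $C$ events occurs, Lemma 3 allows fewer than $160/(\gamma_j^2\epsilon)$ anchors from group $j$. The other models contribute at most $C_0$. The total is at most $K^*\le K$, so there is no overflow.

By (4), all failure events together have probability at most $(K+2)Me^{-n\lambda\theta/8}\le\delta$. ∎

**The converse stated after Theorem 1** Take $\phi=h/\sqrt{Km}$, and let $u_{f_i,y}$ be $2\theta$ times row $y$ of $A_i$. These vectors have norm at most one. With $\gamma=\theta/\sqrt{Km}$ and $g=A_ih$, Lemma 1(b) and (c) give
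$$\xi_{f_i}=\max_{y\ne f_i}\big(1-2(g_{f_i}-g_y)\big)_+\le4\,\ell(g,f_i).$$
For an accepted model, the expectation is at most $8\lambda=\epsilon$.

### B.4 Proof of Corollary 1

Under $P_t$, each simulator errs with probability at most $\kappa\epsilon$. A plan and its simulated version thus differ with probability at most $s\kappa\epsilon$, and their risks differ by at most that amount.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every simulated plan has empirical loss within $\sqrt{\ln(2|\mathcal R|/\delta)/(2N)}$ of its risk. Apply both bounds to the selected plan and to the best plan. ∎

### B.5 Proof of Theorem 2

Call $f$ *representable* by $h$ if some $A$ with $\|A\|_1\le1/(2\theta)$ has $\mathbb E_P\,\ell(Ah,f)\le2\lambda$. Adding features preserves this property. After an overflow, keep the features unchanged.

**Most tasks are representable** Let $q_i$ be the $Q$-probability of not being representable after $i-1$ submissions, so $q_1\ge\dots\ge q_{C+1}$. Let $X_i$ indicate that $f_i$ is not representable on arrival. Given the pool and the earlier models, $X_i$ is Bernoulli with mean $q_i$. Hence
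$$W=\prod_{i=1}^C\frac{2^{-X_i}}{1-q_i/2}$$
has expectation one.

In the event of Theorem 1, every accepted model is representable on arrival, so $\sum_iX_i\le K$. If also $q_{C+1}>\beta$, then $W\ge2^{-K}e^{\beta C/2}\ge1/\delta$. By Markov's inequality, $W\ge1/\delta$ has probability at most $\delta$. Thus $q_{C+1}\le\beta$ with probability at least $1-2\delta$.

**Representable tasks are learnable** Let $A^*$ represent $f_t$, and put $\theta'=\theta\lambda$. Write $\hat L$ for the average of $\ell$ on the user's $N$ examples. By Lemma 2, $\hat L(A^*)\le4\lambda$ except with probability $e^{-N\lambda\theta/3}$.

Let $A$ be the output of Fit on these examples, so that $\nabla\hat L(A)=-G$. Convexity and Proposition 1 give
$$\hat L(A)\le\hat L(A^*)+\langle G,A^*-A\rangle\le4\lambda+2\theta'\|A^*\|_1\le5\lambda .$$
There are at most $(2/\theta'^2)^{Km^2}$ possible outputs, each with loss at most $2/\theta'$. By Lemma 2 and a union bound, a sample of size
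$$N=O\!\left(\frac{Km^2\log(1/\theta')+\log(1/\delta)}{\theta'\lambda}\right)$$
makes the expected loss at most $10\lambda$, with total failure probability at most $\delta$. The error is then at most $40\lambda=5\epsilon$. ∎

### B.6 Proof of Corollary 2

Divide $[0,1]$ into $B=\lceil1/\epsilon\rceil$ equal bins. Divide each bin into $T=\lceil128/\epsilon\rceil$ open cells of half-width $w=1/(2BT)$.

For each model $f$ and bin $b$, some cell contains $f(x)$ with probability at most $\epsilon/128$. Choose the least frequent cell on a separate pool of $O(\log(CBT/\delta)/\epsilon)$ points. By Lemma 2, all chosen cells have probability at most $\epsilon/32$, except with probability $\delta$. Let $t_b$ be the midpoint of the chosen cell. The average of the $B$ binary models $\mathbf 1[f>t_b]$ is within $1/B$ of $f$ everywhere.

Write $f=\sigma(\langle u,\phi\rangle)$, and extend $\sigma$ beyond $[-1,1]$ with slope $1/\gamma$. Let $a_b=\max\{a:\sigma(a)\le t_b\}$, which lies in $[-2,2]$. Then $f>t_b$ exactly when $\langle u,\phi\rangle>a_b$, and $|\langle u,\phi\rangle-a_b|\ge\gamma|f-t_b|$.

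Use the representation $(\phi,1)/\sqrt2$ and class vectors $\pm(u,-a_b)/\sqrt5$. The resulting margin is nonnegative everywhere, and at least $\gamma w/2$ when $f(x)$ is outside the chosen cell. The $CB$ binary models therefore have margin $\gamma w/2$ and slack $\epsilon/32$.

Theorem 1 simulates each of them with error $\epsilon$ from $O(1/(\gamma^2w^2\epsilon))=O(1/(\gamma^2\epsilon^5))$ anchors. Each such anchor is evaluated by running one regression model. Averaging the $B$ simulators of $f$ gives mean absolute error at most $\epsilon+1/B\le2\epsilon$. ∎

### B.7 Proof of Theorem 3

Let $q=2\alpha/\kappa=8\epsilon$. Under $P$, let $x\in\{0,1\}^C$ have independent Bernoulli($q$) coordinates, and let $f_i(x)=x_i$. Write $|x|$ for the number of ones, and take
$$\phi(x)=\frac1{\sqrt2}\Big(\frac{x}{\sqrt{\max\{|x|,1\}}},\,1\Big),\qquad u_{f_i,1}=(e_i,0),\qquad u_{f_i,0}=(0,\sqrt2\gamma).$$

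If $x_i=0$, the margin is $\gamma$. If $x_i=1$, it is $1/\sqrt{2|x|}-\gamma$. This is always at least $-\gamma$, and it is at least $\gamma$ when $|x|\le1/(8\gamma^2)$. Markov's inequality, conditional on $x_i=1$, gives
$$\mathbb E_P\xi_{f_i}\le2q\cdot8\gamma^2(1+Cq)=128\,\epsilon\,(\gamma^2+\gamma^2Cq)\le\epsilon/32,$$
since both $\gamma^2$ and $\gamma^2Cq$ are at most $2^{-13}$.

In task $j$, coordinate $x_j$ is Bernoulli($2\alpha$), the other coordinates are unchanged, and $y=x_j$. Then $P_t\le\kappa P$ and $f_j$ has no error. Every other model has error at least $2\alpha(1-q)>\alpha$.

Consider a null experiment in which the labels are Bernoulli($2\alpha$), the model outputs are Bernoulli($q$), and all are independent. Task $j$ is obtained by replacing the outputs of $f_j$ with the labels. Using the same randomness, the method behaves identically in both experiments unless it examines $f_j$. It can therefore succeed only if $j$ is among the at most $k+1$ indices examined or returned in the null experiment. For uniform $j$, this has probability at most $(k+1)/C$. ∎

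### B.8 Proof of Theorem 4

Let $P$ be uniform on $\{\pm1\}^d$, and let $f_u(x)=\operatorname{sign}\langle u,x\rangle$ for $u\in\{\pm1\}^d$. Since $d$ is odd, $\phi(x)=x/\sqrt d$ and class vectors $\pm u/\sqrt d$ give margin $2/d$ and slack zero. In task $u$, the label $y\in\{\pm1\}$ has conditional mean
$$g_u(x)=\sin\big(\pi\langle u,x\rangle/4\big),$$
where $\pi$ denotes the usual constant in this proof. A model $f$ has error $(1-\mathbb E_P[fg_u])/2$.

**One learnware has an advantage** Let $S=\langle u,x\rangle$. For odd integers $S$,
$$\operatorname{sign}S=\frac2\pi\int_0^{\pi/2}\frac{\sin(St)}{\sin t}\,dt.$$
Also $\mathbb E\cos(Sa)=\cos^da$. Hence
$$\mathbb E_P[f_ug_u]=\frac1\pi\int_0^{\pi/2}\frac{\cos^d(t-\pi/4)-\cos^d(t+\pi/4)}{\sin t}\,dt .$$
The numerator is nonnegative, so replacing $\sin t$ by $1$ gives a lower bound. The second power then integrates to zero because $d$ is odd. Using $\cos^dt\ge1-dt^2/2$ on $|t|\le1/\sqrt d$, we obtain
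$$\mathbb E_P[f_ug_u]\ge\frac1\pi\int_{-\pi/4}^{\pi/4}\cos^dt\,dt\ge\frac5{3\pi\sqrt d}>\frac1{2\sqrt d}.$$
An $\alpha$-optimal model $f$ must therefore satisfy $\mathbb E_P[fg_u]\ge1/(4\sqrt d)$.

**Scores do not reveal it** We have $g_u(x)=\operatorname{Im}\prod_j\big((1+\mathrm iu_jx_j)/\sqrt2\big)$. Its Fourier coefficient at $I\subseteq[d]$ is $c_I\prod_{j\in I}u_j$, where $|c_I|\le2^{-d/2}$ and $c_I$ does not depend on $u$. By Parseval's identity, every $b:\mathcal X\to[-1,1]$ satisfies
$$\mathbb E_u\big(\mathbb E_P[bg_u]\big)^2=\sum_I\hat b(I)^2c_I^2\le2^{-d} \tag{8}$$
for uniform $u$.

Write a query as $H(x,y)=H_0(x)+yH_1(x)$. Answer $\mathbb E_PH_0$ whenever this is within tolerance, and answer exactly otherwise. Fix the method's randomness, and consider its run of at most $k$ queries when every answer is $\mathbb E_PH_0$. This run does not depend on $u$.

By (8) and Markov's inequality, each of its answers is invalid for at most a $2^{-d/2}$ fraction of the tasks. Its final model is $\alpha$-optimal for at most a $16d\,2^{-d}$ fraction. The average success probability is thus at most $k2^{-d/2}+16d\,2^{-d}$. The second term is below $1/4$ for $d\ge11$, so success probability $1/2$ requires $k\ge2^{d/2}/4$. ∎

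### B.9 Proof of Proposition 2

Add a model to the anchors whenever its Bayes error, given the outputs of the current anchors, exceeds $\epsilon$. The binary entropy of $p$ is at least $2\min\{p,1-p\}$ bits, so each addition raises the entropy of the anchors' outputs by more than $2\epsilon$.

By Sauer's lemma, $k\ge d$ anchors have at most $(ek/d)^d$ joint outputs. Hence $2\epsilon k\le d\log_2(ek/d)$, which gives $k=O((d/\epsilon)\log(2/\epsilon))$. When the process stops, every model has Bayes error at most $\epsilon$ given the anchors. ∎
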